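# On optimal estimation of identifiable parameters in ill-posed linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finocchio and Krivobokova bounded the error with which statistically interpretable algorithms estimate the identifiable parameter of an ill-posed linear model. Their bound requires more than four moments. It contains a population error that does not vanish with the sample size, two stability constants and a heavy-tail term. Three improvements are obtained. First, one filtering step, applied after an algorithm such as partial least squares, removes the population error, the stability constants and the heavy-tail term from the error bound. Second, an estimator is constructed that needs only the identifiability threshold and four moments, and a matching lower bound is proved. Third, when the position of the eigengap is known, the minimax error is determined up to constants for every moment order $q>2$, as a function of the gap, the total variance of the features, the noise level and the confidence level.

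## 1 Introduction

Consider a response $y\in\mathbb R$ and features $x\in\mathbb R^p$ linked by $y=x^\top\beta+\zeta$ with $\mathbb E(\zeta|x)=0$, and write $\Sigma=\mathbb E(xx^\top)$ and $\sigma=\mathbb E(xy)$. In genomics or molecular dynamics, many features are nearly collinear and many others carry no information on $y$. The entries of $\beta$ then cannot be interpreted one at a time. Finocchio and Krivobokova (2025), cited as FK below, proposed to estimate the *$\tau$-identifiable parameter* $\beta_s$ instead. This is the projection of $\beta$ onto the $s$ leading eigendirections that are relevant for $y$, where $s$ is as large as a condition number below $\tau^2$ allows.

Their main result, Theorem 3, concerns *statistically interpretable* reduction algorithms, of which partial least squares (PLS) is the leading example. Given $q>4$ moments and the correct number of components, it states that with probability at least $1-2\nu$,
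$$
\frac{\|\hat\beta_{\mathcal A}-\beta_s\|}{\|\beta_s\|}\le \frac52M^*\epsilon^*+\frac{35}{4}\,\frac{MK\delta_n}{\nu},\qquad \delta_n=\sqrt{\frac{\rho_x}{n}}+\frac{\rho_{x,n}}{n},\tag{1}
$$
provided $M^*\epsilon^*<1$ and $MK\delta_n<\nu<1/2$. Here $\epsilon^*$ measures the discarded relevant part, $M^*$ and $M$ measure the stability of the algorithm, $K$ is a moment constant and $\rho_x=\operatorname{Tr}\Sigma/\|\Sigma\|$. The uniform effective rank $\rho_{x,n}$ can be of order $\rho_xn^{2/q}$. A small example shows that the unfavourable terms in (1) reflect the actual behaviour of PLS.

**Example 1 (Toy Model).** Let $x$ be Gaussian with $\Sigma=\operatorname{diag}(1,\gamma,\lambda_0)$, where $0<\gamma\le1/2$. Let $\beta=(1,1,0)^\top$ and let the noise be independent and standard normal. For $1<\tau^2\le1/\gamma$ the identifiable parameter is $\beta_1=(1,0,0)^\top$. One-component PLS returns a multiple of the sample version $\hat\sigma$ of $\sigma=(1,\gamma,0)^\top$. Its limiting error as $n\to\infty$ is therefore at least $\gamma/\sqrt{1+\gamma^2}$. If instead $n$ is fixed and $\lambda_0\to\infty$, then $\hat\sigma$ aligns with the irrelevant third axis and the limiting error is at least one.

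A substantially better bound thus requires a change of estimator. Three lines of earlier work bear on how to make it.

The first studies PLS directly. Bounds for a fixed number of components depend on the conditioning of a Krylov basis (Cook and Forzani, 2019; Castelli, 2026). Early stopping avoids this dependence but targets the full vector $\beta$ (Blanchard and Krämer, 2016; Hucker and Reiß, 2024).

The second studies spectral filters, again with target $\beta$. The classical theory assumes bounded features (Bauer et al., 2007; Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). Sharp recent bounds assume Gaussian or sub-Gaussian features (Hucker and Wahl, 2023; Kim et al., 2026; Dang et al., 2026). Giulini (2016) used smooth cut-offs for robust principal component analysis.

The third treats heavy tails. The rate $\delta_n$ comes from the operator-norm bound of Jirak et al. (2024). Robust moment estimators attain Gaussian rates under four moments (Catoni and Giulini, 2017; Lugosi and Mendelson, 2019; Abdalla and Zhivotovskiy, 2022; Oliveira and Rico, 2022), and Ostrovskii and Rudi (2019) treat ridge regression. Inserting such estimators into the perturbation theorem of FK removes $\rho_{x,n}$ and improves the dependence on $\nu$. It leaves $M^*\epsilon^*$ and $M$ in place.

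In this work we estimate $\beta_s$ with a smooth spectral filter. We prove a maximal inequality for it under four moments, which holds even when the sample covariance diverges in operator norm (Theorem 1). This yields a corrected form of (1) with no population error (Theorem 2) and an optimal estimator that only knows $\tau$ (Theorem 3). We then find the minimax error for all eigengaps and all $q>2$ (Theorem 4). We know of no earlier minimax lower bound for $\beta_s$. The filters themselves are classical, and the tools we borrow are credited where they are used.

## 2 Main Results

**Assumption 1 (Linear, $q$ moments).** The pair $(x,y)$ is centered with finite second moments, $\sigma\ne0$, and $\mathbb E(y|x)=x^\top\beta$ with $\beta=\Sigma^\dagger\sigma$. For some $2<q\le4$ and $L\ge1$,
$$\|x^\top v\|_{L^q}\le L\,\|x^\top v\|_{L^2}\quad\text{for all }v\in\mathbb R^p .$$

Put $\mu=\|y\|_{L^4}$. The moment assumption of FK implies Assumption 1 with $q=4$, as well as $\mu<\infty$. From $n$ i.i.d. observations we form $\hat\Sigma=n^{-1}\sum x_ix_i^\top$ and $\hat\sigma=n^{-1}\sum x_iy_i$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $A+t$ for $A+tI$. Positive constants $c,C$ depend only on $q$ and $L$ and may change between lines. The results of this section are proved in Appendix C.

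### 2.1 On Identifiable Parameters and Spectral Filters

Let $\lambda_1>\dots>\lambda_{d_y}>0$ be the eigenvalues of $\Sigma$ whose eigenprojections $P_j$ satisfy $P_j\beta\ne0$, and set $\lambda_{d_y+1}=0$. All other eigenvalues are irrelevant for $y$ and may lie anywhere. The relevant subspace $\mathcal B_y$ of FK is the smallest $\Sigma$-invariant subspace containing $\sigma$, so it is spanned by the vectors $P_j\beta$. Let $\mathcal B_s$ be the span of the first $s$ of them, and let $\Sigma_y,\Sigma_s$ be the restrictions of $\Sigma$ to $\mathcal B_y,\mathcal B_s$, extended by zero. Then
$$\beta_s=\sum_{j\le s}P_j\beta,\qquad \sigma_s=\Sigma\beta_s,$$
and $\beta_s$ is $\tau$-identifiable exactly when $\lambda_{s+1}\le\lambda_1/\tau^2<\lambda_s$.

Fix once and for all a smooth function $h:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Definition 1.** For a level $t>0$ and a width $0<w\le1$, let
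$$g_t(\lambda)=\frac1\lambda\,h\Big(\frac{\lambda-t}{wt}\Big),\qquad g_t(0)=0.$$
The population and sample filters are $\beta(t)=g_t(\Sigma)\sigma$ and $\hat\beta(t)=g_t(\hat\Sigma)\hat\sigma$.

**Lemma 1.** *If $(1+w)t\le\lambda_s$, then $\|\beta(t)-\beta_s\|\le t^{-1}\|\sigma-\sigma_s\|\,\mathbf 1\{t<\lambda_{s+1}\}$.*

The sample error is governed by the effective dimension
$$N(t)=\operatorname{Tr}\{\Sigma(\Sigma+t)^{-1}\}\le\operatorname{Tr}\Sigma/t .$$

**Theorem 1.** *Let Assumption 1 hold with $q=4$, and let $\mu<\infty$. For all $n\ge1$, $t>0$ and $0<w\le1$,*
$$\mathbb E\sup_{u\ge t}\|\hat\beta(u)-\beta(u)\|^2\le C\,\frac{\mu^2N(t)}{w^2\,t\,n}.$$

Taking $w=1-\lambda_{s+1}/\lambda_s$ and $t=\lambda_s/(1+w)$, we obtain from Lemma 1 that
$$\mathbb E\|\hat\beta(t)-\beta_s\|^2\le C\,\frac{\mu^2N(\lambda_s)}{(1-\lambda_{s+1}/\lambda_s)^2\,\lambda_s\,n}.\tag{2}$$
There is no condition on $n$ or on the gap. An irrelevant direction adds at most one to $N(\lambda_s)$, however large its variance. The supremum in Theorem 1 allows the level to be chosen from the data, which we now do in two ways.

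### 2.2 Corrected Reduction Algorithms

A reduction algorithm maps a matrix-vector pair to nested subspaces and fits least squares on them. Let $U^*$ be the projection onto the largest subspace computed from $(\Sigma_s,\sigma_s)$. Let $U$ and $\hat U$ be the projections of the same rank computed from $(\Sigma,\sigma)$ and $(\hat\Sigma,\hat\sigma)$. As in FK, these are assumed to exist. The perturbation sizes are
$$\epsilon^*=\frac{\lambda_{s+1}}{\lambda_1}\vee\frac{\|\sigma-\sigma_s\|}{\|\sigma_s\|},\qquad \hat\epsilon=\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\vee\frac{\|\hat\sigma-\sigma\|}{\|\sigma\|}.$$
The interpretability and stability hypotheses of (1) provide constants $C^*,C_{\mathcal A}\ge1$ with
$$\|U-U^*\|\le C^*\epsilon^*,\qquad\|\hat U-U\|\le C_{\mathcal A}\hat\epsilon.\tag{3}$$

We call the algorithm *proper* if the range of $U^*$ equals $\mathcal B_s$ and the range of $U$ lies in $\mathcal B_y$. PLS is always proper, see Section 3. For a proper algorithm, the constants defined by FK satisfy
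$$M^*=2(4C^*+1)\frac{\lambda_1}{\lambda_s},\qquad M\ge2(4C_{\mathcal A}+1)\frac{\|\Sigma\|}{\theta},\tag{4}$$
where $\theta$ is the $s$-th largest eigenvalue of $U\Sigma U$. Let $\hat\theta$ be the $s$-th largest eigenvalue of $\hat U\hat\Sigma\hat U$.

**Theorem 2.** *Let Assumption 1 hold with $q=4$, and let $\mu<\infty$. Consider a proper algorithm satisfying (3) and $M^*\epsilon^*<1$, and take $w=1$. With probability at least $1-\nu-\mathbb P(M\hat\epsilon\ge1)$, we have $\hat\theta>0$ and*
$$\|\hat\beta(\hat\theta/3)-\beta_s\|\le C\mu\sqrt{\frac{N(\lambda_s)}{\lambda_s\,n\,\nu}}.$$

Under the hypotheses of (1), Theorem 2 of FK gives $\mathbb P(M\hat\epsilon\ge1)\le2\nu$. To compare the two bounds, put
$$\Gamma=\frac{\mu\sqrt{\operatorname{Tr}\Sigma}}{\|\sigma\|}.$$
The definition of $K$ in FK gives $1\le\Gamma\le K\sqrt{\rho_x}$. Since $\|\sigma\|\le(1+\epsilon^*)\lambda_1\|\beta_s\|$, with probability at least $1-3\nu$,
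$$\frac{\|\hat\beta(\hat\theta/3)-\beta_s\|}{\|\beta_s\|}\le C\,\frac{\lambda_1}{\lambda_s}\,K\sqrt{\frac{\rho_x}{n\nu}}.$$
The terms $M^*\epsilon^*$ and $\rho_{x,n}/n$ have disappeared, and $M\ge8C_{\mathcal A}\|\Sigma\|/\lambda_s$ has been replaced by $\lambda_1/\lambda_s$. The correction uses only the data and the output of the algorithm.

### 2.3 Estimation from the Threshold Alone

Theorem 2 inherits from (1) the knowledge of $s$ and two conditions on the stability constants. These can be dropped as well.

Take $w=1$ and split the sample into $k=\lceil8\log(1/\nu)\rceil$ blocks of size $\lfloor n/k\rfloor$. On each block, using its own sample moments, solve
$$\|u(\hat\Sigma+u)^{-1}\hat\sigma\|=\|\hat\sigma\|/2$$
for $u=\hat u$ and compute $\hat\beta(\hat u/(4\tau^2))$. The solution is unique because the left side increases strictly from $0$ to $\|\hat\sigma\|$. A block with $\hat\sigma=0$ returns $0$. Around each block estimate, draw the smallest ball containing more than half of the $k$ estimates. Let $\tilde\beta_\tau$ be the estimate whose ball is smallest. This last step follows Hsu and Sabato (2016).

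Write $\epsilon=\|\sigma-\sigma_s\|/\|\sigma\|$, so that $\epsilon\le\epsilon^*$.

**Theorem 3.** *Let $\tau>1$, and let $\beta_s$ denote the $\tau$-identifiable parameter.*

*(i) Let Assumption 1 hold with $q=4$. If $\epsilon\le1/4$, $0<\nu\le1/2$ and $n\ge C\Gamma^2\log(1/\nu)$, then with probability at least $1-\nu$,*
$$\frac{\|\tilde\beta_\tau-\beta_s\|}{\|\beta_s\|}\le48\,\tau^2\epsilon\,\mathbf 1\{\lambda_s<16\tau^2\lambda_{s+1}\}+C\tau^2\,\Gamma\sqrt{\frac{\log(1/\nu)}{n}}.$$

*(ii) Let $\epsilon_0\ge0$, $\Gamma_0\ge4$ and $n\ge1$. For every estimator there is a Gaussian model, in some dimension, with $\epsilon\le\epsilon_0$ and $\Gamma\le\Gamma_0$, in which the relative error is at least*
$$c\min\{1,\ \tau^2\epsilon_0+\tau^2\Gamma_0/\sqrt n\}$$
*with probability at least $1/4$.*

The condition $M^*\epsilon^*<1$ forces $\epsilon<1/10$, so part (i) covers every distribution allowed in (1). At fixed confidence the two parts match. When only $\tau$ is given, the sharp form of (1) therefore has a multiple of $\tau^2$ in place of both stability constants, and it has no heavy-tail term.

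### 2.4 Minimax Rates with a Known Eigengap

By Theorem 3(ii), the population error cannot be avoided without information on the gap. We now suppose that the position of the gap is known, and we allow fewer than four moments. After rescaling $x$ and $y$, let $\mathcal P$ be the class of laws, in any dimension, that satisfy Assumption 1 and
$$\|\beta\|\le1,\qquad\mathbb E(\zeta^2|x)\le\omega^2,\qquad\operatorname{Tr}\Sigma\le D,\qquad\lambda_{s+1}\le\gamma<1\le\lambda_s$$
for some unknown $s\ge1$. Let $\mathfrak R$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\hat\beta-\beta_s\|>r)\le\nu$ throughout $\mathcal P$. Define
$$\pi_t=\frac{D/t+\log(1/\nu)}{n},\qquad\Psi_1(t)=\omega\sqrt{\frac{\pi_t}{t}},\qquad\Psi_2(t)=\frac{\sqrt t\;\pi_t^{1-2/q}}{1-\gamma},\qquad t_0=\sqrt\gamma\vee\frac Dn.$$

**Theorem 4.** *Let $2<q\le4$, $L\ge2$, $D\ge4$, $\omega>0$, $0\le\gamma<1$, $0<\nu\le1/8$ and $n\ge C\{D+\log(1/\nu)\}$. Then*
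$$c\,\Psi\le\mathfrak R\le C\,\Psi,\qquad\Psi=1\wedge\min_{t_0\le t\le1}\{\Psi_1(t)+\Psi_2(t)\}.$$
*For $q=4$, the lower bound already holds over the Gaussian laws in $\mathcal P$.*

For illustration take $\omega=1$. When $q=4$,
$$\mathfrak R\asymp1\wedge\frac1{1-\gamma}\sqrt{\frac{D+\log(1/\nu)}{n}}.$$
Thus moments beyond the fourth do not help. The laws used in this lower bound have $\mu\le C$, so (2) is optimal in the worst case, including its dependence on the gap. When $q<4$ and $\nu$ is fixed,
$$\mathfrak R\asymp1\wedge\bigg\{\Big(\frac Dn\Big)^{\frac{3q-4}{2q+8}}+\frac{\gamma^{\frac1q-\frac14}}{1-\gamma}\Big(\frac Dn\Big)^{1-\frac2q}\bigg\}.$$
Four moments are therefore necessary and sufficient for the rate $\sqrt{D/n}$. The first term is what remains when $\beta_s=\beta$. The second is the cost of identification, that is, of separating $\beta_s$ from the rest of $\beta$. Its lower bound uses models that share the same $\beta$, so it applies even when the regression function is known.

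## 3 Applications to Algorithms

### 3.1 Sufficient Projections

By a Vandermonde argument, the Krylov vectors $\sigma_s,\dots,\Sigma_s^{s-1}\sigma_s$ span $\mathcal B_s$. All Krylov spaces of $(\Sigma,\sigma)$ lie in $\mathcal B_y$. Hence PLS is proper, and Theorem 2 applies to it whenever (1) does. Without the correction, the heavy-tail term cannot simply be deleted from $\delta_n$.

**Example 2.** Let $p=\lfloor n/\log n\rfloor$ and $x=W\chi$, where $\chi$ is uniform on $\{\pm1\}^p$. The independent factor $W$ equals $n^{1/5}$ with probability $1/n$ and equals $1$ otherwise. Let $y$ be the first coordinate of $x$. The fifth-moment constants are bounded, $\Sigma=(1+o(1))I$, $s=1$, $\epsilon^*=0$ and $\rho_x/n\to0$. Also $\mathbb E\|\hat\sigma-\sigma\|^2\le2p/n\to0$.

With probability at least $1-1/e$ there is an index with $W_i=n^{1/5}$. Work on this event and take the first such $i$. The vector $\hat\sigma'=\hat\sigma-x_iy_i/n$ has norm $O_P(1)$, and it is independent of $\chi_i$ given $W_1,\dots,W_n$. Hence $|\chi_i^\top\hat\sigma|\ge n^{-3/5}p-O_P(1)$, and
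$$\hat\sigma^\top\hat\Sigma\hat\sigma\ge n^{-3/5}(\chi_i^\top\hat\sigma)^2\to\infty$$
in probability. The PLS estimate $\hat\sigma\|\hat\sigma\|^2/\hat\sigma^\top\hat\Sigma\hat\sigma$ then tends to zero, so its relative error tends to one. By (2), the mean squared error of the filter is $O(1/\log n)$.

### 3.2 Unsupervised Projections and the Toy Model

FK show that principal component regression with $s$ components can fail, because irrelevant directions may use up the components. A filter is indexed by a level, so it retains such directions and assigns them population coefficient zero. In Example 1, take $w=1$ and $t=1/2$. Then $\beta(t)=\beta_1$ and $N(t)\le3$. Theorem 1 gives $\mathbb E\|\hat\beta(t)-\beta_1\|^2\le C/n$, uniformly in $\gamma\le1/2$ and $\lambda_0$.

## 4 Discussion

The stability constants and the heavy-tail term in (1) are costs of particular algorithms. The intrinsic difficulty of estimating $\beta_s$ is described by Theorems 3 and 4.

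Some limitations remain. Our estimators recover the vector $\beta_s$ and make no claim about the subspace $\mathcal B_s$. The estimator of Theorem 3 needs only one eigendecomposition per block, but we prove its optimality only at fixed confidence. The estimator of Theorem 4 is optimal in $\nu$ as well, but it uses the parameters of the class, and we give no efficient algorithm for it.

## Appendix A. Perturbation of Spectral Filters

Throughout the appendices, for a given level $t$ we write
$$S=\Sigma+t,\qquad\hat S=\hat\Sigma+t,\qquad R=tS^{-1},\qquad a=S^{-1}\sigma .$$
The next lemma requires control of the perturbation only on deterministic vectors. Writing a cut-off as a function of the ridge operator follows Frostig et al. (2016). The Fourier argument is standard for operator Lipschitz functions (Aleksandrov and Peller, 2016).

**Lemma 2.** *There is a probability measure $m_w$ on $\mathbb R$, depending only on $w$, such that for all $A\succeq0$ and $b\in\mathbb R^p$, with $\tilde R=t(A+t)^{-1}$,*
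$$\sup_{t\le u\le3t}\|g_u(A)b-\beta(u)\|\le2\|(A+t)^{-1}b-a\|+\frac Cw\int\|(\tilde R-R)e^{i\vartheta R}a\|\,m_w(d\vartheta).$$

*Proof.* For $z=t/(\lambda+t)\in(0,1]$, put $G_u(z)=(\lambda+t)g_u(\lambda)$. Then $0\le G_u\le2$ and
$$g_u(A)b-\beta(u)=G_u(\tilde R)\{(A+t)^{-1}b-a\}+\{G_u(\tilde R)-G_u(R)\}a .$$
It remains to bound the second term.

We have $G_u(z)=0$ for $z\ge1/2$ and $G_u(z)=1/(1-z)$ for $z\le1/7$. Extend $G_u$ to a smooth function supported in $[-1,1/2]$, using the same extension for all $u$ and $w$. For $j\le3$, its $j$-th derivative is bounded by $Cw^{-j}$ on an interval of length at most $Cw$, and by $C$ elsewhere. Thus $\int|G_u'|\le C$ and $\int|G_u'''|\le Cw^{-2}$. Fourier inversion gives $G_u(z)=\int f_u(\xi)e^{i\xi z}d\xi$ with
$$|f_u(\xi)|\le Cf(\xi),\qquad f(\xi)=|\xi|^{-1}\wedge w^{-2}|\xi|^{-3},\qquad\int|\xi|f(\xi)\,d\xi=4/w .$$
In Duhamel's formula
$$e^{i\xi\tilde R}-e^{i\xi R}=i\int_0^\xi e^{i(\xi-\vartheta)\tilde R}(\tilde R-R)e^{i\vartheta R}\,d\vartheta,$$
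the first factor of the integrand is unitary. Apply both sides to $a$, take norms and integrate against $Cf$. Fubini's theorem gives the claim, where $m_w$ has density $(w/4)\int_{|\vartheta|}^\infty f$. ∎

## Appendix B. Auxiliary Results

We use symmetrization, contraction and the bounded-differences inequality (Boucheron et al., 2013), and the inequalities of Pinsker and Bretagnolle–Huber (Tsybakov, 2009).

### B.1 Empirical Processes

Assumption 1 is in force. The first lemma applies the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 3.** *There is $c_0=c_0(q,L)\in(0,1/2]$ such that $N(t)\le c_0n$ implies $\mathbb P(\hat S\succeq c_0S)\ge1-e^{-c_0n}$.*

*Proof.* If $t\|v\|^2\ge\|v\|_\Sigma^2$, then $\|v\|_{\hat S}^2\ge\|v\|_S^2/2$. By homogeneity it remains to treat vectors with $t\|v\|^2\le\|v\|_\Sigma^2=1$, for which $\|v\|_S^2\le2$.

Hölder's inequality gives $1\le1/4+L^2\,\mathbb P(|x^\top v|\ge1/2)^{1-2/q}$. Hence $\phi(z)=|z|\wedge1$ satisfies $\mathbb E\phi(x^\top v)\ge c_1$ for some $c_1=c_1(q,L)>0$. Symmetrization and contraction give
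$$\mathbb E\sup_v\Big\{\mathbb E\phi(x^\top v)-\frac1n\sum_i\phi(x_i^\top v)\Big\}\le2\sqrt{2N(t)/n},$$
which is at most $c_1/4$ for small $c_0$. By bounded differences, the supremum exceeds $c_1/2$ with probability at most $e^{-c_1^2n/8}$. Outside this event,
$$\|v\|_{\hat\Sigma}^2\ge\Big\{\frac1n\sum_i\phi(x_i^\top v)\Big\}^2\ge\frac{c_1^2}4\ge\frac{c_1^2}8\|v\|_S^2.\qquad∎$$

The second lemma adapts the Gaussian smoothing of Catoni and Giulini (2017) and Oliveira and Rico (2022).

**Lemma 4.** *Let $\operatorname{Tr}\Sigma/t\le k\le n$ and $\pi=k/n$. There is a statistic $\hat Q(v)$, continuous in $v$ and the data and defined using only $q,k,t$, such that with probability at least $1-2e^{-k}$,*
$$\sup_{\|v\|_S\le1}\big|\hat Q(v)-\|v\|_\Sigma^2\big|\le C\pi^{1-2/q}.$$

*Proof.* Let $\mathcal N_v$ be the normal law with mean $v$ and covariance $I/(kt)$. Put
$$Z_i(z)=1\wedge\pi^{2/q}(x_i^\top z)^2,\qquad\hat Q_0(v)=\frac{\pi^{-2/q}}n\sum_i\int Z_i\,d\mathcal N_v .$$
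For $\|v\|_S\le1$ we have $\mathrm{KL}(\mathcal N_v\|\mathcal N_0)\le k/2$ and $\int\|z\|_\Sigma^q\,d\mathcal N_v\le3^q$.

Since $0\le Z_i\le1$,
$$\log\mathbb Ee^{\pm(Z_i-\mathbb EZ_i)}\le\mathbb EZ_i^2\le\mathbb EZ_i^{q/2}\le\pi L^q\|z\|_\Sigma^q .$$
Let $F_\pm(z)=\pm\sum_i(Z_i-\mathbb EZ_i)-kL^q\|z\|_\Sigma^q$. By Markov's inequality, $\int e^{F_\pm}d\mathcal N_0\le e^k$ for both signs with probability at least $1-2e^{-k}$. The variational inequality
$$\int F_\pm\,d\mathcal N_v\le\mathrm{KL}(\mathcal N_v\|\mathcal N_0)+\log\int e^{F_\pm}d\mathcal N_0$$
then gives $|\hat Q_0(v)-\mathbb E\hat Q_0(v)|\le C\pi^{1-2/q}$ for all $\|v\|_S\le1$.

The truncation bias satisfies $0\le\|z\|_\Sigma^2-\pi^{-2/q}\mathbb EZ_i(z)\le\pi^{1-2/q}L^q\|z\|_\Sigma^q$. So $\hat Q_0(v)$ is within $C\pi^{1-2/q}$ of $\|v\|_\Sigma^2+\operatorname{Tr}\Sigma/(kt)$. Take $\hat Q(v)=\hat Q_0(v)-\hat Q_0(0)$. ∎

The third lemma adds a truncation step to the median-of-means argument of Lugosi and Mendelson (2019). Split the sample into $k$ blocks of size $\lfloor n/k\rfloor$, and let $\hat\sigma_j,\hat S_j$ be the versions of $\hat\sigma,\hat S$ computed on block $j$.

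**Lemma 5.** *Let $N(t)\le k\le n$, $\pi=k/n$, $\mathbb E(\zeta^2|x)\le\omega^2$ and $\|\beta-a\|_\Sigma\le b$ with $b>0$. With probability at least $1-e^{-k/32}$, every $v\in\mathbb R^p$ satisfies*
$$|v^\top(\hat\sigma_j-\hat S_ja)|\le C(\omega\sqrt\pi+b\,\pi^{1-2/q})\|v\|_S$$
*for at least $3k/4$ indices $j$.*

*Proof.* Let $\xi=x^\top(\beta-a)$, so that $y-x^\top a=\zeta+\xi$ and $\mathbb E\,x(\zeta+\xi)=ta$. Put $T=Lb(16/\pi)^{1/q}$ and $\bar\xi=\xi\mathbf 1\{|\xi|\le T\}$. Then $\mathbb P(|\xi|>T)\le\pi/16$. The block size lies in $[1/(2\pi),1/\pi]$, so a block contains an observation with $|\xi|>T$ with probability at most $1/16$. On all other blocks,
$$S^{-1/2}(\hat\sigma_j-\hat S_ja)=W_j-S^{-1/2}\,\mathbb E\,x(\xi-\bar\xi),$$
where $W_j$ is the centered block mean of $S^{-1/2}x(\zeta+\bar\xi)$. Hölder's inequality gives
$$\|S^{-1/2}\mathbb E\,x(\xi-\bar\xi)\|\le L^2b\,\pi^{1-2/q},\qquad\mathbb E(x^\top v)^2\bar\xi^2\le T^{4-q}L^qb^{q-2}\|v\|_\Sigma^2 .$$
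Hence, for $\varrho_0=C(\omega\sqrt\pi+b\pi^{1-2/q})$, the first quantity is at most $\varrho_0$ and $\operatorname{Cov}(W_j)\preceq\varrho_0^2S^{-1}\Sigma$. By symmetrization and contraction,
$$\mathbb E\sup_{\|u\|\le1}\sum_j|u^\top W_j|\le k\varrho_0+2\varrho_0\sqrt{kN(t)}\le3k\varrho_0 .$$

Let $B$ be the supremum over $\|v\|_S=1$ of the number of blocks with $|v^\top(\hat\sigma_j-\hat S_ja)|>49\varrho_0$. Then $\mathbb EB\le k/16+3k/48=k/8$. Changing one block changes $B$ by at most one, so $\mathbb P(B\ge k/4)\le e^{-k/32}$. ∎

### B.2 Information Bounds

Let $\mathcal V_m=\{\pm m^{-1/2}\}^m$. The following lemma combines versions of the methods of Assouad and Le Cam.

**Lemma 6.** *Let $(P_v)_{v\in\mathcal V_m}$ be laws under which the last $m$ coordinates of $\beta_s$ equal $rv$, and let $\kappa=n\max_{v,v'}\mathrm{KL}(P_v\|P_{v'})$. For any estimator, let $p_*=\max_vP_v^{\otimes n}(\|\hat\beta-\beta_s\|\ge r/3)$. Then $p_*\ge e^{-\kappa}/4$. If $\kappa\le m/32$, then $p_*\ge2/7$.*

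*Proof.* The first claim is the Bretagnolle–Huber inequality for the pair $v,-v$.

For the second, draw $v$ uniformly, and let $I_j$ be the mutual information between $v_j$ and the sample. The coordinates of $v$ are independent, so $\sum_jI_j\le\kappa$. By Pinsker's inequality, any guess of the sign of $v_j$ fails with probability at least $1/2-\sqrt{I_j/2}$. Guess by the signs of the last $m$ coordinates of $\hat\beta$. The fraction $F$ of wrong guesses has mean at least $3/8$, so $\mathbb P(F\ge1/8)\ge2/7$. Finally, $\|\hat\beta-\beta_s\|\ge r\sqrt F$. ∎

The next lemma places a change of covariance on a rare event, as is usual in lower bounds for heavy-tailed means (Devroye et al., 2016).

**Lemma 7.** *Let $0<\pi<1$ and $\alpha=\pi^{1-2/q}$. To every symmetric $H$ with $\|H\|_F\le\alpha/20$ one can assign a centered law $Q_H$ with covariance $I+H$ that satisfies the moment condition of Assumption 1 with $L=2$, in such a way that $\mathrm{KL}(Q_H\|Q_{H'})\le\pi/64$. For $q=4$ these laws can be taken Gaussian.*

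*Proof.* Suppose $\|E\|_F,\|E'\|_F\le b\le1/20$. Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$,
$$\mathrm{KL}\{\mathcal N(0,I+E)\,\|\,\mathcal N(0,I+E')\}\le\tfrac12\{2b/(1-b)\}^2\le3b^2 .$$
For $q=4$, take $Q_H=\mathcal N(0,I+H)$ and $b=\sqrt\pi/20$. For $q<4$, take
$$Q_H=(1-\pi)\,\mathcal N\Big(0,\frac{1-\alpha}{1-\pi}I\Big)+\pi\,\mathcal N\Big(0,\frac\alpha\pi(I+H/\alpha)\Big).$$
Its covariance is $I+H$, and convexity bounds the divergence by $3\pi/400$. We have $\alpha\ge\pi$ and $(\alpha/\pi)^{q/2}=1/\pi$. In any unit direction, the $q$-th absolute moment is therefore at most $3^{q/4}(1+1.05^{q/2})$, while the variance is at least $0.95$. This gives the moment condition with $L=2$. ∎

## Appendix C. Proofs

### C.1 Proofs for Sections 2.1–2.3

*Proof of Lemma 1.* Since $g_t(\lambda_j)=1/\lambda_j$ for $j\le s$, we have $\beta(t)-\beta_s=g_t(\Sigma)(\sigma-\sigma_s)$. The function $g_t$ is bounded by $1/t$ and vanishes on $[0,t]$. ∎

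*Proof of Theorem 1.* Let $Z=\sup_{t\le u\le3t}\|\hat\beta(u)-\beta(u)\|$ and $\Omega=\{\hat S\succeq c_0S\}$. On $\Omega$, every vector $z$ satisfies $\|\hat S^{-1}z\|^2\le\|S^{-1/2}z\|^2/(c_0t)$. For any real or complex function $\xi$ of $(x,y)$, independence and a coordinatewise Cauchy–Schwarz inequality therefore give
$$\mathbb E\,\mathbf 1_\Omega\Big\|\hat S^{-1}\Big(\frac1n\sum_ix_i\xi_i-\mathbb E\,x\xi\Big)\Big\|^2\le\frac{\mathbb E\|S^{-1/2}x\|^2|\xi|^2}{c_0tn}\le\frac{L^2\|\xi\|_{L^4}^2N(t)}{c_0tn}.\tag{5}$$

Apply Lemma 2 to $(\hat\Sigma,\hat\sigma)$. Both vectors on its right side have the form appearing in (5). The first is
$$\hat S^{-1}\hat\sigma-a=\hat S^{-1}(\hat\sigma-\hat\Sigma a-ta),\qquad\text{with }\xi=y-x^\top a .$$
The second is
$$(\tilde R-R)e^{i\vartheta R}a=-\hat S^{-1}(\hat\Sigma-\Sigma)Re^{i\vartheta R}a,\qquad\text{with }\xi=-x^\top Re^{i\vartheta R}a .$$
The matrix $Re^{i\vartheta R}$ is a contraction that commutes with $\Sigma$, and $\|a\|_\Sigma\le\|\beta\|_\Sigma\le\mu$. So $\|\xi\|_{L^4}\le(1+L)\mu$ in both cases. Minkowski's inequality yields
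$$\mathbb E\,\mathbf 1_\Omega Z^2\le C\mu^2N(t)/(w^2tn).$$

For $u\ge t$ we have $\lambda g_u(\lambda)^2\le1/t$. Hence $\|\hat\beta(u)\|^2\le\sum_iy_i^2/(nt)$ and $\|\beta(u)\|^2\le\mu^2/t$. By Cauchy–Schwarz,
$$\mathbb E\,\mathbf 1_{\Omega^c}Z^2\le4\mu^2t^{-1}\,\mathbb P(\Omega^c)^{1/2}.$$
We claim that $\mathbb P(\Omega^c)^{1/2}\le CN(t)/n$. This is trivial if $N(t)>c_0n$. If $N(t)<1/2$, then $\|\Sigma\|<t$ and $\Omega$ always holds. In the remaining case, Lemma 3 gives the bound $e^{-c_0n/2}\le C/n\le2CN(t)/n$.

Thus $\mathbb EZ^2\le C\mu^2N(t)/(w^2tn)$. Apply this at the levels $3^jt$, $j\ge0$, and sum, using that $N$ is decreasing. ∎

*Proof of Theorem 2.* By properness, $U\Sigma U=U\Sigma_yU$ and $U^*\Sigma_yU^*=\Sigma_s$. Interlacing gives $\theta\le\lambda_s$. By (3), (4) and $M^*\epsilon^*<1$,
$$\|U\Sigma U-\Sigma_s\|\le2\lambda_1C^*\epsilon^*\le\lambda_s/4,\qquad\lambda_{s+1}\le\lambda_1\epsilon^*\le\lambda_s/10 .$$
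Weyl's inequality gives $\theta\ge3\lambda_s/4$. On the event $M\hat\epsilon<1$,
$$|\hat\theta-\theta|\le\|\hat U\hat\Sigma\hat U-U\Sigma U\|\le(2C_{\mathcal A}+1)\|\Sigma\|\hat\epsilon\le\frac{2C_{\mathcal A}+1}{8C_{\mathcal A}+2}\,\theta\le0.3\,\theta .$$
Hence $\lambda_s/6\le\hat\theta/3\le\lambda_s/2$, and Lemma 1 gives $\beta(\hat\theta/3)=\beta_s$. Now apply Theorem 1 at $t=\lambda_s/6$, Markov's inequality, and $N(\lambda_s/6)\le6N(\lambda_s)$. ∎

*Proof of Theorem 3(i).* Consider one block, of size $n'\ge cn/\log(1/\nu)$. Let $a_u=(\Sigma+u)^{-1}\sigma$ and $F(u)=u\|a_u\|$, and let $\hat F$ be the sample version of $F$. Put $u_0=\|\sigma\|/(4\|\beta_s\|)$, so that $u_0\ge\lambda_s/4$. The spectral decomposition gives
$$F(2\lambda_1)\ge\tfrac23\|\sigma\|,\qquad F(u_0)^2\le u_0^2\|\beta_s\|^2+\epsilon^2\|\sigma\|^2\le\tfrac18\|\sigma\|^2 .$$
The resolvent identity gives
$$|\hat F(u)-F(u)|\le\|\hat\sigma-\sigma\|+\|(\hat\Sigma-\Sigma)a_u\| .$$
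Since $\|a_u\|_\Sigma\le\mu$, each term on the right has second moment at most $L^4\Gamma^2\|\sigma\|^2/n'$. With probability at least $7/8$, both terms are at most $\|\sigma\|/25$ at $u=u_0$ and at $u=2\lambda_1$. Then
$$\hat F(u_0)<0.44\|\sigma\|<\|\hat\sigma\|/2<0.58\|\sigma\|<\hat F(2\lambda_1),$$
so $u_0\le\hat u\le2\lambda_1$. Hence $\hat t=\hat u/(4\tau^2)$ satisfies $2\hat t\le\lambda_1/\tau^2<\lambda_s$ and
$$\hat t\ge t_1:=\frac{\|\sigma\|}{16\tau^2\|\beta_s\|}\ge\frac{\lambda_s}{16\tau^2}.$$
By Lemma 1,
$$\|\beta(\hat t)-\beta_s\|\le16\tau^2\epsilon\,\|\beta_s\|\,\mathbf 1\{\lambda_s<16\tau^2\lambda_{s+1}\}.$$
By Theorem 1, with probability at least $7/8$,
$$\sup_{u\ge t_1}\|\hat\beta(u)-\beta(u)\|\le\frac{C\mu}{t_1}\sqrt{\frac{\operatorname{Tr}\Sigma}{n'}}=\frac{16C\tau^2\Gamma}{\sqrt{n'}}\|\beta_s\| .$$

Let $r$ be the sum of the last two bounds. Each block estimate is within $r$ of $\beta_s$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-e^{-k/8}\ge1-\nu$. The ball around $\tilde\beta_\tau$ then has radius at most $2r$ and contains one of these estimates. Thus $\|\tilde\beta_\tau-\beta_s\|\le3r$. ∎

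*Proof of Theorem 3(ii).* We use Gaussian features and independent standard normal noise. All models below have $\|\sigma\|\ge1$, $\|\beta_s\|\le\sqrt2$, $\mu\le3^{3/4}$ and $\operatorname{Tr}\Sigma\le3\Gamma_0^2/16$. Hence they satisfy $\Gamma\le\Gamma_0$.

First let $\beta=(1,b)^\top$ with $b=1\wedge\tau^2\epsilon_0$, and let $\Sigma=\operatorname{diag}(1,\tau^{-2}+\eta)$. For $\eta=0$ we have $\beta_s=(1,0)^\top$ and $\epsilon\le\epsilon_0$. For small $\eta>0$ we have $\beta_s=\beta$ and $\epsilon=0$. The total variation distance between the two sample laws tends to zero with $\eta$. So for small $\eta$, any estimator errs by at least $b/2$ with probability at least $1/4$ under one of them.

Next let $t=1\wedge2\tau^{-2}$, $m=\lceil\Gamma_0^2/(16t)\rceil$, $\Sigma=\operatorname{diag}(1,tI_m)$ and $\beta=(1,rv)$ with $v\in\mathcal V_m$. Here $\beta_s=\beta$ and $\epsilon=0$, and the pairwise divergences are at most $2tr^2$. Lemma 6 applies with
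$$r=1\wedge\sqrt{\frac m{64nt}}\ \ge\ 1\wedge\frac{\tau^2\Gamma_0}{64\sqrt n}.$$
The larger of the two lower bounds gives the claim. ∎

### C.2 Proof of the Upper Bound in Theorem 4

The estimator $0$ has error at most one. It therefore suffices to attain $C\{\Psi_1(t^*)+\Psi_2(t^*)\}$, where $t^*$ is a minimizer in the definition of $\Psi$.

*Step 1: choice of the filter.* Let $C_0\ge2$ be a large constant. If $\gamma\le1/4$, take $w=1$ and $t=\min\{1/2,C_0t^*\}$. If $\gamma>1/4$, take $w=1-\gamma$ and $t=1/(1+w)$. In both cases $1/2\le t/t^*\le C_0$, and $\beta(t)=\beta_s$ by Lemma 1.

Put $k=\lceil D/t+64\log(1/\nu)\rceil$ and $\pi=k/n\le C\pi_t$. Since $D/(nt)\le\max\{2D/n,1/C_0\}$, we can make $\pi$ smaller than any prescribed constant by choosing $C_0$ and the constant in the condition on $n$ large enough.

Every relevant eigenvalue satisfies $\lambda_j/(\lambda_j+t)^2\le1$. For $\gamma\le1/4$ this holds because either $\lambda_j\ge1$ or $\lambda_j\le\gamma\le t^2$. For $\gamma>1/4$ it holds because $t\ge1/2$. Consequently $\|S^{-1}\beta\|_\Sigma\le1$, which gives
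$$\|\beta-a\|_\Sigma\le t,\qquad\|S^{-1/2}a\|\le1 .\tag{6}$$

*Step 2: the estimator.* Let $\eta=C\pi^{1-2/q}\le1/4$ and $\varrho=C(\omega\sqrt\pi+t\pi^{1-2/q})$, with the constants of Lemmas 4 and 5. Call a pair $(A,a')$ with $A\succeq0$ *admissible* if

(a) $|\hat Q(v)-\|v\|_A^2|\le\eta$ whenever $\|v\|_{A+t}\le1$;

(b) for every $v$, the inequality $|v^\top(\hat\sigma_j-\hat S_ja')|\le\varrho\|v\|_{A+t}$ holds on at least $3k/4$ blocks.

Choose an admissible pair and return $\hat\beta=g_t(A)(A+t)a'$. Return $0$ if there is none. Admissibility is a closed condition in the data and the pair jointly, so the choice can be made measurably.

*Step 3: a good event.* By Lemmas 4 and 5 and (6), the true pair $(\Sigma,a)$ is admissible outside an event of probability $2e^{-k}+e^{-k/32}$. Any set $J$ of at least $k/2$ blocks contains at least $n/4$ observations. By Lemma 3 and a union bound,
$$|J|^{-1}\sum_{j\in J}\hat S_j\succeq c_0S\quad\text{for all such }J,\tag{7}$$
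outside an event of probability $2^ke^{-c_0n/4}\le e^{-k}$. The total failure probability is at most $4e^{-k/32}\le4\nu^2\le\nu$.

*Step 4: the error on the good event.* Let $(A,a')$ be admissible. If $\|v\|_S\vee\|v\|_{A+t}=1$, then (a), applied to both pairs, gives $|v^\top(A-\Sigma)v|\le2\eta\le1/2$. Hence
$$S/2\preceq A+t\preceq2S,\qquad\|S^{-1/2}(A-\Sigma)S^{-1/2}\|\le4\eta .$$
Together with (6), this shows that for every $\vartheta$,
$$\|(\tilde R-R)e^{i\vartheta R}a\|=t\|(A+t)^{-1}(A-\Sigma)S^{-1}e^{i\vartheta R}a\|\le4\eta\sqrt{2t}.$$

Now apply (b) to both pairs with $v=a'-a$. On at least $k/2$ blocks,
$$v^\top\hat S_jv\le\varrho(\|v\|_S+\|v\|_{A+t})\le3\varrho\|v\|_S .$$
Averaging over these blocks and using (7) gives $\|a'-a\|\le\|v\|_S/\sqrt t\le3\varrho/(c_0\sqrt t)$. By Lemma 2,
$$\|\hat\beta-\beta_s\|\le C\Big(\frac\varrho{\sqrt t}+\frac{\eta\sqrt t}w\Big)\le C\{\Psi_1(t)+\Psi_2(t)\}\le C\{\Psi_1(t^*)+\Psi_2(t^*)\}.\qquad∎$$

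### C.3 Proof of the Lower Bound in Theorem 4

Write $\delta=D/n$. For a level $t\in(0,1]$, put
$$m=\lceil D/(4t)\rceil,\qquad\pi=\pi_t/5,\qquad\alpha=\pi^{1-2/q}.$$
Then $n\pi\le m\vee\log(1/\nu)$, and $\pi<1$ if $t\ge\delta$. Both $2/7$ and $\nu^{1/32}/4$ exceed $\nu$. Hence any family in $\mathcal P$ as in Lemma 6 with
$$\max_{v,v'}\mathrm{KL}(P_v\|P_{v'})\le\pi/32\tag{8}$$
proves that $\mathfrak R\ge r/3$. In the families below, the noise is independent $\mathcal N(0,\omega^2)$, $\|\beta\|=1$, and $\operatorname{Tr}\Sigma\le2+mt\le D$.

*First family: $\beta$ varies.* For $0<r\le1$, let
$$u_v=(\sqrt{1-r^2},\,rv),\qquad\Sigma_v=tI+(1-t)u_vu_v^\top,\qquad\beta=\beta_s=u_v .$$
By the chain rule, $\mathrm{KL}(P_v\|P_{v'})$ is the divergence between the feature laws plus
$$\frac{\|u_v-u_{v'}\|_{\Sigma_v}^2}{2\omega^2}\le\frac{2r^2\{t+(1-t)r^2\}}{\omega^2}.\tag{9}$$
For Gaussian features, the divergence between the feature laws is
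$$\frac{(1-t)^2}{2t}\{1-(u_v^\top u_{v'})^2\}\le\frac{2(1-t)^2r^2}t .$$
So (8) holds for $t=1$ and $r=1\wedge(\omega\sqrt\pi/8)$. It also holds for $t=1\wedge\omega^2$ and $r^2=\delta/640$. This proves
$$\mathfrak R\ge c\{1\wedge\Psi_1(1)\},\qquad\mathfrak R\ge c\sqrt\delta .\tag{10}$$

Now let $\delta\le t\le1$, $\Lambda=\operatorname{diag}(1,tI_m)$ and $H_v=\Lambda^{-1/2}(\Sigma_v-\Lambda)\Lambda^{-1/2}$. If $r^2\le t$, then
$$\|H_v\|_F^2\le r^4+2r^2/t+r^4/t^2\le4r^2/t .$$
Take $r=\min\{\alpha\sqrt t/40,\ \omega\sqrt{\pi/t}/16\}$ and let $\Lambda^{-1/2}x\sim Q_{H_v}$. Lemma 7 and (9) each contribute at most $\pi/64$ to (8). Hence
$$\mathfrak R\ge c\min\{\Psi_1(t),(1-\gamma)\Psi_2(t)\}\qquad\text{for }\delta\le t\le1 .\tag{11}$$

*Second family: $\beta$ is fixed.* Suppose that $t=\sqrt\gamma\ge\delta$. In $\mathbb R^{2+m}$, let
$$\Lambda=\operatorname{diag}(1,t^2,tI_m),\qquad\beta=(e_1+e_2)/\sqrt2,\qquad f=(e_1-e_2)/\sqrt2,$$
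and regard $v\in\mathcal V_m$ as supported on the last $m$ coordinates. Let $O_v$ be the rotation by an angle $\varphi$, at most a right angle, in the plane of $f$ and $v$, so that $O_vf=f\cos\varphi+v\sin\varphi$. Put $\Sigma_v=O_v\Lambda O_v^\top$.

Since $O_v\beta=\beta$, the relevant eigenvalues are $1$ and $\gamma$, and $\beta_s=O_ve_1/\sqrt2$. The last $m$ coordinates of $\beta_s$ equal $rv$ with $r=(\sin\varphi)/2$.

With $z=(O_vf-f)/\sqrt2$ we have $O_ve_1=e_1+z$ and $O_ve_2=e_2-z$. Therefore
$$\Sigma_v-\Lambda=(1-t)\big\{e_1z^\top+ze_1^\top+zz^\top+t(e_2z^\top+ze_2^\top-zz^\top)\big\}.$$
Choose $\sin\varphi=b\sqrt t$, where $b=1\wedge\alpha/\{120(1-t)\}$. Using $1-\cos\varphi\le\sin^2\varphi$, we get
$$\|\Lambda^{-1/2}z\|^2\le\tfrac12\big(t^{-2}\sin^4\varphi+t^{-1}\sin^2\varphi\big)\le b^2 .$$
Since $\|\Lambda^{-1/2}e_1\|=1$ and $\|\Lambda^{-1/2}e_2\|=1/t$, the matrix $H_v=\Lambda^{-1/2}(\Sigma_v-\Lambda)\Lambda^{-1/2}$ satisfies $\|H_v\|_F\le6(1-t)b\le\alpha/20$.

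Let $\Lambda^{-1/2}x\sim Q_{H_v}$. The law of $y$ given $x$ does not depend on $v$, so Lemma 7 gives (8). If $b=1$, then $t\ge119/120$ and $r\ge c$. Otherwise $r\ge c\Psi_2(t)$. Thus
$$\mathfrak R\ge c\{1\wedge\Psi_2(\sqrt\gamma)\}\qquad\text{if }\sqrt\gamma\ge\delta .\tag{12}$$

*Conclusion.* If $\gamma>1/4$, then $t_0=\sqrt\gamma$ and $\Psi_1(t_0)\le2\Psi_1(1)$, so (10) and (12) give $\mathfrak R\ge c\Psi$.

Suppose $\gamma\le1/4$. The function $\Psi_1$ is decreasing, $\Psi_2$ is nondecreasing, and both are continuous. There are three cases.

- If $\Psi_1(1)\ge\Psi_2(1)$, then $\Psi\le1\wedge2\Psi_1(1)$ and (10) applies.
- If $\Psi_1(t_0)\le\Psi_2(t_0)$, then $\Psi\le1\wedge2\Psi_2(t_0)$. Use (12) when $t_0=\sqrt\gamma$. When $t_0=\delta$, use $\Psi_2(\delta)\le2\sqrt\delta$ and (10).
- Otherwise $\Psi_1(t)=\Psi_2(t)$ for some $t\in(t_0,1)$, and (11) applies.

For $q=4$, all the laws used are Gaussian. ∎
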